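# Polynomial Control Barrier Functions for a Half-Space Under Input Constraints: A Power-of-Two Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much is gained by raising the degree of a polynomial control barrier function (CBF) when the input is bounded and the safe set is a half-space. The systems are linear, stabilizable and observable, with a zero eigenvalue and otherwise Lyapunov stable modes. The clearance demanded by a CBF is compared with the two-sided stopping distance: one plus the larger of the stopping distances of a state and of its negative. A single polynomial matches this distance within a constant factor if and only if the state matrix is nilpotent and its dimension $n$ is a power of two. For $n\ge2$, the least degree then lies between $2n-2$ and $5n-8$. For every other system in the class, the best factor at large degree $D$, over distances up to $L$, is $L^{\Theta(1/D^2)}$ up to multiplicative constants. The lower bounds hold for every controller, and the upper bounds use a constant input.

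## I. Introduction

A vehicle with limited actuation must start braking well before it reaches a wall. A control barrier function encodes this requirement as one inequality $b(x)\ge0$, whose solution set is safe and can be kept invariant. Polynomial barriers are attractive because semi-definite programming can search over them [1]. Their quality depends on how much clearance they demand beyond what braking requires.

Wang, Margellos, Papachristodoulou and De Persis [2] obtain a quadratic CBF and an affine controller for a linear system from one convex program, including cases of high or mixed relative degree. Their *local* design handles half-space constraints and input limits with a bounded invariant set. Their *global* design gives an unbounded invariant set, but assumes an unlimited input. They propose two extensions: polynomials of higher degree, and input limits in the global design by means of rational controllers. We determine how far higher degree and richer controllers can go when the input is limited and the safe set is one half-space.

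### A. Motivating Cases

**Case 1 (Acceleration, jerk and snap).** Let $p^{(n)}=u$ with $|u|\le1$, and require $p\ge0$. For $n=2$, the CBF $p-\dot p^2/2$ demands exactly the braking distance at speed $|\dot p|$. For $n=3$, we will show that no polynomial of any degree stays within a constant factor of the corresponding distance. For $n=4$, a constant factor is possible again. With

$$J_2=\ddot p-\tfrac12\dddot p^{\,2},\qquad J_3=\dot p-\ddot p\,\dddot p+\tfrac13\dddot p^{\,3},\qquad J_4=p-\dot p\,\dddot p+\tfrac12\ddot p^{\,2},$$

it is achieved by $b=J_4^3-K(1+J_2^2J_4^2+J_3^4)$ for large $K$. The next order that admits a constant factor is $n=8$.

**Case 2 (Drag).** Let $\ddot p=-\dot p+u$, with the same constraints. The braking distance now grows linearly in the speed. For even $D$, the polynomial

$$b=(p+\dot p-1)^{D-1}-1-(\dot p-1)^D$$

is a CBF, since $b\ge0$ implies $p+\dot p-1\ge|\dot p-1|$, and $\dot b\ge0$ under $u=1$. It demands a clearance of order $|\dot p|^{D/(D-1)}$. We will show that no polynomial of degree $D$ has a smaller exponent.

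### B. Related Work

One line of work constructs barriers for specific dynamics. Doeser et al. [3] describe invariant sets of integrator chains through roots of univariate polynomials. Breeden and Panagou [4] extend this constant-braking approach to other systems of high relative degree. We use the same manoeuvre, but the barriers in [3], [4] are not in general polynomials.

A second line studies the limits of polynomial certificates. Polynomial Lyapunov functions may fail to exist [5], and may need exponentially large degree on a ball [6]. These examples are nonlinear. Wu et al. [7] give complete sum-of-squares conditions for polynomial barrier certificates on unbounded domains, and introduce a more expressive non-polynomial template. Their results do not bound the degree or the conservatism of a polynomial certificate.

A third line comes from real algebraic geometry. Disjoint closed semi-algebraic sets need not be separable by a polynomial [8]. Acquistapace, Andradas and Broglia [9] characterize separability. They also observe, by compactness, that degrees must diverge when a non-separable pair is exhausted by separable ones. The parity argument at infinity that we use is of this classical kind. We also borrow Newman's geometrically spaced nodes for rational approximation [10], and the quadratic and cubic seminvariants of classical invariant theory [11].

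### C. Contribution

For the systems of Assumption 1 below, with a half-space as the safe set, we prove the following.

1. We classify the systems for which one polynomial CBF is within a constant factor of the two-sided stopping distance. For these systems we determine the least degree within a factor $5/2$.
2. For all the other systems, we find the order in $D$ of the exponent of the unavoidable loss over distances up to $L$. The loss is $L^{\Theta(1/D)}$ for a fixed barrier of degree $D$, and $L^{\Theta(1/D^2)}$ for a barrier designed for the given $L$.
3. We show that two polynomial inequalities always achieve a constant factor.

To our knowledge, neither the classification nor the rates were known. The lower bounds rely on the half-space, and we do not claim them for bounded obstacles.

### D. Organization

Section II defines conservatism and prepares the coordinates. Section III proves the degree bounds. Section IV applies them to vehicle models, and Section V concludes.

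## II. Preliminaries

### A. Notation

For a function $b$, let $\mathcal B=\{x:b(x)\ge0\}$. We write $f\lesssim g$ if $f\le Cg$, and $f\asymp g$ if also $g\lesssim f$. The constants $C,C_0,C_1$ depend only on the system and the input set, and $C$ may change between occurrences. Powers of two include $1$.

### B. Safety and CBF

Consider

$$\dot x=Ax+Bu,\qquad y=c^\top x,\qquad x\in\mathbb R^n,\quad u\in\mathcal U,\tag{1}$$

with safe set $\mathcal S=\{x:c^\top x\ge0\}$.

**Assumption 1.** The set $\mathcal U$ is compact and has $0$ in its interior. The pair $(A,B)$ is stabilizable and $(c^\top,A)$ is observable. The matrix $A$ is singular. Its nonzero eigenvalues lie in the closed left half-plane, and those among them on the imaginary axis are semisimple.

This assumption is in force throughout.

**Definition 1.** A polynomial $b$ is a *CBF* if $\mathcal B\subseteq\mathcal S$ and there is a locally Lipschitz $u:\mathbb R^n\to\mathcal U$ such that

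$$\nabla b(x)\ne0,\qquad \nabla b(x)^\top(Ax+Bu(x))\ge0\qquad\text{whenever }b(x)=0.$$

The *stopping distance* and its *two-sided* version are

$$d(x)=\inf_{u(\cdot)}\ \sup_{t\ge0}\,\big(y(0)-y(t)\big),\qquad \Delta(x)=1+\max\{d(x),d(-x)\}.$$

Here $x(0)=x$, and $u(\cdot)$ ranges over measurable inputs with values in $\mathcal U$. By Nagumo's theorem [12], the set $\mathcal B$ of a CBF is forward invariant in closed loop. Hence

$$b(x)<0\quad\text{whenever}\quad c^\top x<d(x).\tag{2}$$

Our lower bounds use no other property of a CBF. They therefore also hold for discontinuous, dynamic or time-varying controllers.

**Definition 2.** For $\gamma\ge1$ and $1\le L\le\infty$, define the initial set

$$\mathcal I(\gamma,L)=\{x:\ \Delta(x)\le L,\ \ c^\top x\ge\gamma\Delta(x)\}.$$

The *conservatism* of a CBF $b$ on the range $L$ is

$$\gamma_b(L)=\inf\{\gamma\ge1:\mathcal I(\gamma,L)\subseteq\mathcal B\},$$

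with $\inf\emptyset=\infty$. We call $b$ *tight* if $\gamma_b(\infty)<\infty$. The infimum of $\gamma_b(L)$ over all CBFs of degree at most $D$ is denoted by $\Gamma(D,L)$.

Every state of $\mathcal I(1,\infty)$ can be kept safe by some input, so these quantities measure a loss caused by the certificate. Proposition 1 will explain why the distance is taken to be two-sided.

Observability is only a normalization. Unobservable states affect neither $y$ nor $d$, and a CBF for the observable part is a CBF for the full system. Conversely, (2) and the inclusion $\mathcal I(\gamma,L)\subseteq\mathcal B$ survive restriction to a complement of the unobservable subspace.

### C. Stopping Distance

Let $r$ be the algebraic multiplicity of the eigenvalue $0$. By Assumption 1, there are linear coordinates $x=(\xi_1,\dots,\xi_r,z)$ in which

$$\dot\xi_j=\xi_{j-1}+B_ju\quad(\xi_0=0),\qquad \dot z=Fz+B_zu,\qquad y=\xi_r+h^\top z.$$

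Here $F$ is invertible and $F+F^\top\preceq0$. The block $z$ is absent exactly when $A$ is nilpotent. Let $e_j$ be the unit vector of $\xi_j$. Then $\ker A=\mathbb Re_r$, and both $d$ and $\Delta$ are invariant under translation along $e_r$.

Stabilizability gives $B_1\neq0$. Fix $u^\star$ with $B_1u^\star>0$, small enough that the segment $[-u^\star,u^\star]$ lies in $\mathcal U$. Rescaling time changes neither $d$ nor the set of CBFs, so we may assume $B_1u^\star=1$. Put

$$w=z+F^{-1}B_zu^\star,\qquad a_j=\xi_j+B_{j+1}u^\star\ \ (0\le j<r),\qquad a_r=y-h^\top w.$$

Under the constant input $u^\star$,

$$a_0=1,\qquad \dot a_j=a_{j-1}\ \ (1\le j\le r),\qquad \dot w=Fw.\tag{3}$$

Define

$$\sigma(x)=\max\{1,\ \|z\|^{1/r},\ |\xi_j|^{1/j}\ (1\le j<r)\}.$$

Then $\|w\|\lesssim\sigma^r$, and $|a_j|\lesssim\sigma^j$ for $j<r$.

**Lemma 1.**

1. $\Delta\asymp\sigma^r$.
2. For $1\le j<r$ and any fixed $x_0$, there is $\kappa>0$ such that $d(x_0-\lambda e_j)\ge\kappa\lambda^{r/j}$ for all large $\lambda$.

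*Proof.* Under $u^\star$,

$$y(t)-y(0)=\frac{t^r}{r!}+\sum_{j=1}^{r-1}\frac{a_jt^{r-j}}{(r-j)!}+h^\top(\mathrm e^{Ft}-I)w.$$

Substituting $t=\sigma t'$ shows that this is at least $-C\sigma^r$ for all $t\ge0$. Since $\sigma$ is even, $\Delta\lesssim\sigma^r$.

For the converse, consider the free response

$$f_x(t)=c^\top(\mathrm e^{At}-I)x=\sum_{j=1}^{r-1}\frac{\xi_jt^{r-j}}{(r-j)!}+h^\top(\mathrm e^{Ft}-I)z.$$

Any admissible input changes $y(t)$ by at most $C(t+t^r)$. Thus

$$d(x)\ge-f_x(t)-C(t+t^r)\qquad(t\ge0),\tag{4}$$

and so $|f_x(t)|\le\Delta(x)+C(t+t^r)$.

By observability, the seminorm $x\mapsto\max_{[0,1]}|f_x|$ vanishes only on $\ker A$. Hence $\|z\|\lesssim\Delta$. With $T=\Delta^{1/r}\ge1$, the polynomial part of $f_x$ is therefore bounded by $CT^r$ on $[0,T]$. Equivalence of norms on polynomials of degree less than $r$ gives $|\xi_j|T^{r-j}\lesssim T^r$. So $\sigma\lesssim T$, which proves 1).

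For 2), note that $|f_{x_0}(t)|$ is at most a constant times $t+t^r$. Apply (4) at $t=\varepsilon\lambda^{1/j}$. Once $t\ge1$,

$$d(x_0-\lambda e_j)\ge\Big(\frac{\varepsilon^{r-j}}{(r-j)!}-C'\varepsilon^r\Big)\lambda^{r/j},$$

where $C'$ is independent of $\varepsilon$ and $\lambda$. The bracket is positive for small $\varepsilon$. ∎

### D. First Integrals of Constant Braking

Give $a_j$ the weight $j$, and let $a(\zeta)=\sum_{j=0}^ra_j\zeta^j$. For $1\le j\le r$, define

$$J_j=\frac1j\,[\zeta^{j-1}]\ \big(a'(\zeta)-a_1a(\zeta)\big)\,a(-\zeta),$$

where $[\zeta^{k}]$ extracts the coefficient of $\zeta^k$. In particular, $J_1=0$. Write $s=a_1$, and set

$$\rho=\max\{1,\ \|w\|^{1/r},\ |J_j|^{1/j}\ (2\le j<r)\},\qquad
Y=\begin{cases}J_r,&r\text{ even},\\ J_r+s^r/r!,&r\text{ odd}.\end{cases}$$

**Lemma 2.** For $2\le j\le r$, the polynomial $J_j$ is constant along (3) and homogeneous of weight $j$, and $J_j-a_j$ depends only on $a_1,\dots,a_{j-1}$. Its degree is at most $3$, and at most $2$ for even $j$. Moreover,

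$$|y-J_r-s^r/r!|\le C_0\,\rho\max\{|s|,\rho\}^{r-1},\tag{5}$$

$$\rho\lesssim\sigma,\qquad |y-Y|\lesssim\sigma^r,\tag{6}$$

$$y\ge Y-C_1\rho^r\quad\text{if $r$ is even}.\tag{7}$$

*Proof.* Let $\tilde a=a'-a_1a$. By (3), $\dot a=\zeta a$ modulo $\zeta^{r+1}$. Modulo $\zeta^r$, it follows that

$$\dot{\tilde a}=a+\zeta a'-a-a_1\zeta a=\zeta\tilde a.$$

Hence $\tilde a(\zeta)a(-\zeta)$ is conserved modulo $\zeta^r$.

The weight, the leading term $a_j$ and the degree bound $3$ can be read from the definition. The cubic terms come from $a_1a(\zeta)a(-\zeta)$. This is even in $\zeta$, so it does not contribute when $j$ is even.

For $r\ge2$, the change of variables $(a_1,\dots,a_r)\mapsto(s,J_2,\dots,J_r)$ is triangular and preserves weights. Thus $a_r=J_r+\Phi(s,J_2,\dots,J_{r-1})$ for a polynomial $\Phi$ of weight $r$. Along the solution $a_j=t^j/j!$ all $J_j$ vanish, so $\Phi(s,0)=s^r/r!$. Every other monomial of $\Phi$ contains some $J_j$. Together with $|h^\top w|\lesssim\rho^r$, this gives (5). For $r=1$, (5) reads $|h^\top w|\le C_0\rho$.

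Homogeneity gives $\rho\lesssim\sigma$. The rest of (6) follows from (5), because $|s|\lesssim\sigma$ when $r\ge2$.

For even $r$, the minimum over $s$ of $s^r/r!-C_0\rho\max\{|s|,\rho\}^{r-1}$ is finite and proportional to $\rho^r$. This gives (7). ∎

## III. Degree Bounds for Linear Systems

Call (1) *dyadic* if $A$ is nilpotent and $n$ is a power of two. Section III-A treats the global problem, in which one polynomial must serve every range. Section III-B treats the local problem, in which the polynomial may depend on the range. Section III-C gives constructions that match both lower bounds.

### A. Global Design

**Theorem 1.** Let Assumption 1 hold and let (1) be dyadic. Then a tight CBF exists. If $n\ge2$, then

1. some tight CBF has degree at most $5n-8$;
2. every tight CBF has degree at least $2n-2$.

*Proof.* Here $r=n$ and $z$ is absent. For $r=1$, take $b=y$. For $r\ge2$, let $g_j=\gcd(j,r)$ and $K=\max\{1,C_1\}^r$, and define

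$$b=J_r^{\,r-1}-K-K\sum_{j=2}^{r-1}J_j^{\,r/g_j}\,J_r^{\,r-1-j/g_j}.\tag{8}$$

Since $r$ is a power of two and $j<r$, the number $r/g_j$ is even and $j/g_j$ is odd. All exponents in the sum are therefore even and nonnegative, whereas $r-1$ is odd. So $b\ge0$ forces $J_r>0$. On $J_r>0$, with $\nu=J_r^{1/r}$,

$$\frac{b}{J_r^{\,r-1}}=1-K\Big(\frac1\nu\Big)^{r(r-1)}-K\sum_{j=2}^{r-1}\Big(\frac{|J_j|^{1/j}}{\nu}\Big)^{jr/g_j}.\tag{9}$$

The exponents of the $r-1$ subtracted terms lie in $[1,r^2]$.

If $b\ge0$, then (9) gives $\rho/\nu\le K^{-1/r^2}$. Hence $J_r\ge C_1\rho^r$, and $y\ge0$ by (7). The right side of (9) has a positive derivative along $e_r$, so $\nabla b\ne0$ on $b=0$. Also $\dot b=0$ under $u^\star$. Thus $b$ is a CBF.

If $J_r\ge(rK\rho)^r$, then (9) gives $b\ge0$. By (6) and Lemma 1, this holds whenever $y\ge C\Delta$. So $b$ is tight.

By Lemma 2, the first term of (8) has degree at most $2r-2$. A term with even $j$ has degree at most $r+2(r-2)$. A term with odd $j\ge3$ has degree at most $3r+2(r-4)$. None of these exceeds $5r-8$, which proves 1).

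For 2), let $b$ be any tight CBF, and let $m$ be its degree in $\xi_r$. We first show that $m\ge r-1$. Consider

$$b(\tau\lambda^re_r-\lambda^{r-1}e_{r-1}).$$

By (2), Lemma 1 and tightness, there are $\kappa,G>0$ such that, for large $\lambda$, this is negative for $0<\tau<\kappa$ and nonnegative for $\tau\ge G$. Its leading coefficient in $\lambda$ is a nonzero polynomial in $\tau$, which must then take both signs on $(0,\infty)$. That coefficient therefore contains two distinct monomials $\tau^k$ and $\tau^{k'}$. They multiply the same power of $\lambda$, so $rk\equiv rk'\pmod{r-1}$. Hence $m\ge|k-k'|\ge r-1$.

Now write $b=\sum_{i=0}^m\xi_r^{\,i}\,b_i(\xi_1,\dots,\xi_{r-1})$. Fix $\xi_2,\dots,\xi_{r-1}$ so that $b_m$ is a nonzero polynomial in $\xi_1$, and put $\xi_1=-\lambda$. By (2), Lemma 1 and tightness, there is $\kappa'>0$ such that $b$ has a root $\xi_r\ge\kappa'\lambda^r$ for all large $\lambda$.

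Suppose that every $b_{m-i}$ with $i\ge1$ had degree less than $ir$ in $\lambda$. Dividing $b=0$ by $\xi_r^m$ would give $b_m\to0$ as $\lambda\to\infty$, which is impossible. So, for some $i\ge1$,

$$\deg b\ge m-i+ir\ge m+r-1\ge2r-2.\qquad∎$$

The proof used the fact that $r$ is not an odd multiple of any smaller weight. In a system that is not dyadic, the stopping distance grows like an odd power in some direction. For such a system, let $\ell=1$ if $A$ is not nilpotent. Otherwise, let $\ell$ be the smallest odd prime factor of $n$.

**Lemma 3.** Suppose that (1) is not dyadic. There are a vector $v$ and constants $0<\kappa\le1\le\beta$ and $\lambda_0\ge1$ with the following property. For a CBF $b$ of degree at most $D$, write

$$q(\tau,\lambda)=b(\tau\lambda^\ell e_r+\lambda v)=\sum_{i=0}^{\ell D}q_i(\tau)\lambda^i.$$

Then:

- **(a)** $q(\tau,-\lambda)<0$ for $\tau>0$ and $\lambda>0$.
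- **(b)** $q(\tau,\lambda)<0$ for $0\le\tau\le\kappa$ and $\lambda\ge\lambda_0$.
- **(c)** If $\mathcal I(\gamma,L)\subseteq\mathcal B$, then $q(\tau,\lambda)\ge0$ for $\tau\ge\gamma\beta$ and $\lambda_0\le\lambda\le\Lambda:=(L/\beta)^{1/\ell}$.

*Proof.* We first find $v$ with $c^\top v=0$ and

$$d(\lambda v)>\kappa\lambda^\ell,\qquad\Delta(\lambda v)\le\beta\lambda^\ell\qquad(\lambda\ge\lambda_0).\tag{10}$$

If $A$ is nilpotent, take $v=-e_{r/\ell}$ and apply Lemma 1.

Otherwise, take $v$ with $z\ne0$, with $\xi_j=0$ for $j<r$, and with $\xi_r=-h^\top z$. Since $v\notin\ker A$, the response $f_v$ is not identically zero. After changing the sign of $v$ if necessary, $f_v(t_0)<0$ for some $t_0>0$. Then (4) at $t_0$ and Lemma 1 give (10) with $\ell=1$.

The state $\tau\lambda^\ell e_r+\lambda v$ has output $\tau\lambda^\ell$, and has the same $d$ and $\Delta$ as $\lambda v$. So (b) follows from (2) and (10), and (c) follows from (10). Because $\ell$ is odd, replacing $\lambda$ by $-\lambda$ makes the output negative. This gives (a). ∎

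**Theorem 2.** Let Assumption 1 hold and suppose that (1) is not dyadic. For every CBF $b$ of degree at most $D$, where $D\ge2$, there is $\alpha_b>0$ such that

$$\gamma_b(L)\ge\alpha_b\,L^{1/(D-1)}\qquad(1\le L<\infty).$$

*Proof.* Let $m$ be the largest index with $q_m\not\equiv0$. Letting $\lambda\to\infty$ in (a) and (b) gives

$$(-1)^mq_m\le0\ \text{ on }(0,\infty),\qquad q_m\le0\ \text{ on }[0,\kappa].$$

If $m$ were odd, $q_m$ would vanish on an interval. So $m$ is even, and $q_m$ has a negative leading coefficient.

Let $k=\deg q_m$. Each monomial $\tau^{k'}\lambda^i$ of $q$ satisfies $\ell k'\le i\le\ell k'+D$. Hence $m\le\ell k+D$, and for $i<m$,

$$\deg q_i\le\frac{m-1}{\ell}\le k+\frac{D-1}{\ell}.$$

There are therefore $\alpha_1,\alpha_2>0$ and $\tau_0\ge1$, depending on $b$, such that

$$q(\tau,\lambda)\le\tau^k\lambda^m\big(-\alpha_1+\alpha_2\,\tau^{(D-1)/\ell}/\lambda\big)\qquad(\tau\ge\tau_0,\ \lambda\ge1).$$

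Suppose that $\mathcal I(\gamma,L)\subseteq\mathcal B$ and $\Lambda\ge\lambda_0$. Applying (c) at $\tau=\tau_0\gamma\beta$ and $\lambda=\Lambda$ gives

$$\tau_0\gamma\beta\ge(\alpha_1\Lambda/\alpha_2)^{\ell/(D-1)}.$$

This is the claimed bound. The remaining values of $L$ are bounded, and are covered by $\gamma\ge1$ after decreasing $\alpha_b$. ∎

Case 2 attains the exponent $1/(D-1)$ for every even $D$. Theorems 1 and 2 together give the classification.

**Corollary 1.** Under Assumption 1, a tight polynomial CBF exists if and only if $A$ is nilpotent and $n$ is a power of two.

The two-sided distance allows a barrier to exclude states that are close to the wall but receding quickly. A loss of this kind was noted for a quadratic barrier in [2, Example 1]. In the present setting, no degree removes it.

**Proposition 1.** Let Assumption 1 hold and let $n\ge2$. There are no CBF $b$ and constant $\gamma\ge1$ such that $b(x)\ge0$ whenever $c^\top x\ge\gamma(1+d(x))$.

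*Proof.* Such a CBF would be tight, so $A$ would be nilpotent and $r=n$ even. Let $q_*(\tau)$ be the leading coefficient in $\lambda$ of $b(\tau\lambda^re_r+\lambda e_1)$.

As $\lambda\to-\infty$, this expression is negative for small $\tau>0$ and nonnegative for large $\tau$, by (2), Lemma 1 and tightness. So $q_*$ takes both signs on $(0,\infty)$.

For $\lambda>0$, the input $u=0$ shows that $d(\lambda e_1)=0$. Letting $\lambda\to+\infty$ then gives $q_*\ge0$ on $(0,\infty)$, a contradiction. ∎

### B. Local Design

The constant $\alpha_b$ depends on the coefficients of $b$, so Theorem 2 does not limit barriers that are redesigned for each range. The next bound is uniform in the coefficients.

We use a consequence of Chebyshev's inequality [13, Sec. 5.1]. If $g$ is a real polynomial of degree at most $D$, and $I'\subseteq I$ are compact intervals of positive length, then

$$\max_I|g|\le\big(4|I|/|I'|\big)^D\max_{I'}|g|.\tag{11}$$

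**Theorem 3.** Let Assumption 1 hold and suppose that (1) is not dyadic. For all $D\ge1$ and $1\le L<\infty$,

$$\Gamma(D,L)\gtrsim L^{1/(4\ell^2D^2)}.$$

*Proof.* Let $b$ be a CBF of degree at most $D$ with $\mathcal I(\gamma,L)\subseteq\mathcal B$. Use the notation of Lemma 3, and put $G=\gamma\beta$. Since $\Lambda=(L/\beta)^{1/\ell}$, it suffices to prove

$$24G/\kappa\ge(\Lambda/\lambda_0)^{1/(4\ell D^2)}.\tag{12}$$

This is clear if $\Lambda\le\lambda_0$, so assume $\Lambda>\lambda_0$.

We first find a scale at which one term of $q$ dominates. Let $\|\cdot\|$ denote the maximum norm on $[0,2G]$. For nonzero $q_i$, the function $\log(\|q_i\|\lambda^i)$ is affine in $\log\lambda$. The upper envelope of these functions has at most $\ell D+1$ pieces. Hence one index $m$ attains the maximum on a subinterval of $[\log\lambda_0,\log\Lambda]$ of length $2\delta$, where

$$\delta=\frac{\log(\Lambda/\lambda_0)}{2(\ell D+1)}\ge\frac{\log(\Lambda/\lambda_0)}{4\ell D}.$$

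Let $\log\lambda$ be the midpoint of that subinterval. Comparison at its endpoints gives $\|q_i\|\lambda^i\le\mathrm e^{-\delta|i-m|}\|q_m\|\lambda^m$. Summing over $i\ne m$,

$$\big|\lambda^{-m}q(\tau,\pm\lambda)-(\pm1)^mq_m(\tau)\big|\le\eta\|q_m\|\quad\text{on }[0,2G],\qquad\eta=\frac2{\mathrm e^\delta-1}.$$

We now use the parity of $m$.

- If $m$ is odd, then on $[0,\kappa]$ property (b) gives $q_m\le\eta\|q_m\|$, and (a) gives $-q_m\le\eta\|q_m\|$.
- If $m$ is even, then on $[G,2G]$ property (c) gives $-q_m\le\eta\|q_m\|$, and (a) gives $q_m\le\eta\|q_m\|$.

In both cases, $|q_m|\le\eta\|q_m\|$ on an interval of length at least $\kappa$. Since $\deg q_m\le D$, inequality (11) yields $1\le\eta(8G/\kappa)^D$. Therefore

$$\mathrm e^\delta\le1+2(8G/\kappa)^D\le(24G/\kappa)^D,$$

which implies (12). ∎

The proof needs $\mathcal B$ to contain only the states of $\mathcal I(\gamma,L)$ with $y\le2\gamma L$, and these form a bounded set. The bound thus applies to a bounded initial set and a half-space constraint, which is the setting of the local design in [2].

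### C. Matching Constructions

Let $V_j=1+J_j^2$ for $2\le j<r$, and $V_r=1+\|w\|^2$. Sums and maxima below run over these indices. Each $V_j$ has degree at most $6$ and is nonincreasing along (3). Moreover,

$$V_j\le2\rho^{2j},\qquad\rho\le\max_jV_j^{1/(2j)}\le\sqrt2\,\rho.\tag{13}$$

Fix an integer $N\ge2$. Let $\phi_j$ be rational functions whose numerators and denominators have degree at most $2N$. On $[1,\infty)$, require each $\phi_j$ to be nondecreasing, to have a positive denominator, and to satisfy

$$\phi_j(V)\ge V^{N/(2j)}.\tag{14}$$

Let $K_0=\max\{1,C_1\}$ for even $r$, and $K_0=\max\{1,r!\,C_0\}$ for odd $r$. Define

$$\mu=K_0\Big(\sum_j\phi_j(V_j)\Big)^{1/N},\qquad
R=\begin{cases}\mu^r,&r\text{ even},\\[2pt] \big(\mu^{rN}+(\mu s^{r-1}/r!)^N\big)^{1/N},&r\text{ odd}.\end{cases}$$

**Lemma 4.** The set $\{Y\ge R\}$ has the following properties.

1. It lies in $\mathcal S$, and $Y-R$ is nondecreasing under $u^\star$.
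2. It contains every state with $y\ge C\max\{\mu,\sigma\}^r$, where $C$ is independent of $N$ and the $\phi_j$.
3. If $N$ is odd, it equals $\mathcal B$ for a CBF $b$ of degree at most $13r^2N$.

*Proof.* By (13) and (14), $\mu\ge K_0\rho$. Under $u^\star$ we have $\dot\mu\le0$.

For even $r$, part 1) follows from (7) and $\dot Y=0$. For odd $r$,

$$R\ge\frac{\mu}{r!}\max\{|s|,\mu\}^{r-1}\ge C_0\,\rho\max\{|s|,\rho\}^{r-1},$$

so $Y\ge R$ implies $y\ge0$ by (5). Furthermore, $\dot Y=s^{r-1}/(r-1)!\ge0$. Since $R$ increases with $\mu$, we also have $\dot R\le\partial R/\partial s$. This partial derivative is zero for $r=1$. For $r\ge3$,

$$\frac{\partial R}{\partial s}=\frac{(r-1)\mu s^{r-2}}{r!}\,\chi^{N-1},\qquad\chi=\frac{\mu s^{r-1}}{r!\,R}\in[0,1].$$

It is nonpositive for $s\le0$. For $s>0$,

$$\chi^{N-1}\le\chi\le\min\{1,(s/\mu)^{r-1}\}\le s/\mu,$$

so $\partial R/\partial s\le(r-1)s^{r-1}/r!\le\dot Y$. This proves 1).

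Part 2) follows from (6) and

$$R\le2\mu\max\{|s|,\mu\}^{r-1}\lesssim\max\{\mu,\sigma\}^r.$$

For 3), let $Q(x)>0$ be the product of the denominators of the $\phi_j(V_j)$. Both $Q$ and $Q\mu^N$ are polynomials of degree at most $12rN$, and $\deg Y\le r$. Hence

$$b=Q^r(Y^N-R^N)$$

is a polynomial of degree at most $13r^2N$. Since $N$ is odd, $b\ge0$ is equivalent to $Y\ge R$. On $b=0$,

$$\nabla b=NQ^rR^{N-1}\nabla(Y-R).$$

This is nonzero, because the derivative of $Y-R$ along $e_r$ is $1$. By 1), $b$ is a CBF with controller $u^\star$. ∎

**Theorem 4.** Let Assumption 1 hold and let $D\ge39r^2$. Then:

1. There is a CBF $b$ of degree at most $D$ with $\gamma_b(L)\le CL^{C/D}$ for all finite $L\ge1$.
2. $\Gamma(D,L)\le CL^{C/D^2}$ for all finite $L\ge1$.

In addition, there are two polynomials whose common nonnegativity set lies in $\mathcal S$, is forward invariant under $u^\star$, and contains $\mathcal I(C,\infty)$.

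*Proof.* Let $N$ be the largest odd integer not exceeding $D/(13r^2)$. Then $N\ge3$ and $N\ge D/(39r^2)$.

For 1), take $\phi_j(V)=V^{\lceil N/(2j)\rceil}$. By (13), $\phi_j(V_j)\le2\rho^{2r}(\sqrt2\rho)^N$. Thus $\mu\lesssim\rho^{1+2r/N}$, and

$$\max\{\mu,\sigma\}^r\lesssim\Delta^{1+2r/N}.$$

Lemma 4 gives a CBF of degree at most $D$ with $\gamma_b(L)\lesssim L^{2r/N}$.

For 2), the bounds (6) and (13) and Lemma 1 give $V_j\le T:=CL^2$ whenever $\Delta\le L$. We may assume $T>1$. Put $\omega=T^{1/N}$. For each $j$, write $N/(2j)=k+\theta$ with $k$ an integer and $0\le\theta<1$, and take

$$\phi_j(V)=2\omega V^k\Big(T^{\theta-1}V+\sum_{i=0}^{N-1}\frac{\omega^{i\theta}\,V}{V+\omega^i}\Big).$$

This function is nondecreasing on $[1,\infty)$. Its denominator is positive there and has degree $N$. Its numerator has degree at most $k+N+1\le2N$.

If $\omega^i\le V\le\omega^{i+1}$ with $0\le i<N$, the $i$-th summand is at least $\omega^{i\theta}/2\ge V^\theta/(2\omega)$. If $V\ge T$, then $T^{\theta-1}V\ge V^\theta$. So (14) holds on all of $[1,\infty)$.

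For $1\le V\le T$, each of the $N+1$ terms in the bracket is at most $V^\theta$. For the terms of the sum, this follows from $V^{1-\theta}\omega^{i\theta}\le V+\omega^i$. Hence, whenever $\Delta\le L$,

$$\mu\le K_0\big(2r(N+1)\big)^{1/N}\,T^{1/N^2}\sqrt2\,\rho\lesssim L^{2/N^2}\sigma.$$

Lemma 4 now gives $\Gamma(D,L)\lesssim L^{2r/N^2}$.

For the last statement, take instead $N=2\,r!$ and $\phi_j(V)=V^{N/(2j)}$. Then $\mu\lesssim\rho$, the function $R^N$ is a polynomial, and

$$\{Y\ge R\}=\{Y\ge0\}\cap\{Y^N-R^N\ge0\}.$$

Parts 1) and 2) of Lemma 4 complete the proof. ∎

**Corollary 2.** Let Assumption 1 hold and suppose that (1) is not dyadic. For each sufficiently large fixed $\gamma$, the least degree of a CBF with $\mathcal I(\gamma,L)\subseteq\mathcal B$ is $\Theta(\sqrt{\log L})$ as $L\to\infty$.

*Proof.* Theorem 3 forces $\log L\le4\ell^2D^2\log(C\gamma)$. Conversely, Theorem 4 with $D=\lceil\sqrt{\log L}\,\rceil$ bounds $\Gamma(D,L)$ by a constant for all large $L$. ∎

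## IV. Examples

**Example 1 (Omni-directional vehicle).** Place the planar double integrator of [2] in front of a straight wall, with any compact input set that has $0$ in its interior. Its observable part is nilpotent of dimension $2$, so a quadratic CBF is tight. Adding linear drag or a first-order actuator lag to both axes introduces an observable nonzero eigenvalue. No polynomial CBF is then tight, however small the drag or the lag.

**Example 2 (Mixed relative degree).** Let $p_1^{(r_1)}=u_1$ and $p_2^{(r_2)}=u_2$ with $\|u\|\le1$, and require $p_1+p_2\ge0$. The observable part is nilpotent of dimension $\max\{r_1,r_2\}$, so the longer chain decides the outcome. For $(r_1,r_2)=(3,4)$, there is a tight CBF of degree at most $12$. For $(r_1,r_2)=(2,3)$, there is none.

**Example 3 (An obstacle on a line).** Let the safe set be $\{|y|\ge1\}$, as in [2, Example 1], and let $b$ be a CBF constructed in Theorem 1 or 4. The sets $\{b(x-e_r)\ge0\}$ and $\{b(-x-e_r)\ge0\}$ lie in $\{y\ge1\}$ and $\{y\le-1\}$, respectively. Their union is therefore the nonnegativity set of

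$$-\,b(x-e_r)\,b(-x-e_r).$$

It is invariant under the admissible controller $u=\max\{-1,\min\{1,y\}\}\,u^\star$. This gives a global polynomial design under input constraints for this obstacle. The lower bounds do not carry over, since property (a) of Lemma 3 fails.

## V. Conclusion

For a half-space constraint and the systems of Assumption 1, one polynomial CBF matches the two-sided stopping distance within a constant factor exactly in the dyadic case, where a degree linear in the dimension is necessary and sufficient. In every other case, a sufficiently large constant factor on the range $L$ costs degree $\Theta(\sqrt{\log L})$. No choice of controller removes this cost, but a second polynomial inequality does.

We have not determined the exact least degree between $2n-2$ and $5n-8$, or the constants in the exponents of Theorem 4. It also remains open which systems admit a tight polynomial CBF for a bounded obstacle.
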